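# Frequency-Selective Filtering in Impulsive Environments: The Exact Error Exponent and the Band-Limited Myriad

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal of unknown amplitude occupies a known fraction $\delta<1$ of the Nyquist band. It is observed in i.i.d. noise whose density has bounded variation and is comparable to $(1+|z|)^{-1-\alpha}$, as in the non-Gaussian symmetric $\alpha$-stable and generalized-$t$ models. We prove that the smallest worst-case probability of an error larger than $x$ is $\exp\{-(J+o(1))\log^2x\}$, and we find $J$ explicitly for every $\alpha>0$ and $0<\delta<1$. The optimum is attained by a noncausal filter built from the myriad cost and a determinant correction that depends on $\alpha$. This filter passes clean signals unchanged, and its error has moments of all orders. When $\delta\le1/2$ the correction can be dropped, so one myriad filter has the optimal exponent for all $\alpha$. We also find the optimal rate function for periodic blocks, and show that unweighted convex M-filters on such blocks keep a power tail whose index is bounded independently of the block length. Computational cost is not addressed.

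**Keywords and phrases:** myriad filters, band-limited signals, impulsive noise, alpha-stable distributions, error exponents, logarithmic potentials.

## 1. INTRODUCTION

Oversampling leaves part of the spectrum empty, and a low-pass filter uses that room to remove noise. In $\alpha$-stable noise a linear filter uses it poorly, since the output error is again $\alpha$-stable. Gonzalez and Arce [1] proposed replacing the average by the *myriad*, the minimizer of

$$\sum_n\log\,[k^2+(y_n-\beta)^2].\tag{1}$$

Their optimality results concern a constant signal. They single out an impulse-resistant frequency-selective filter as an important goal, and approach it by inserting the weights of a linear filter into (1), an operation they call myriadization. Their chirp example shows that this can distort a clean signal. Signed weights were developed in [2]. These designs leave two questions open: how resistant can a frequency-selective filter be, and is the logarithmic cost the right way to build one?

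We answer both in terms of the probability of a large error. For i.i.d. noise with a power-law density of tail index $\alpha$, as specified in (3), and signals of relative bandwidth $\delta<1$ with no prior amplitude bound,

$$\inf_{\text{filters}}\ \sup_{\text{signals}}\ \Pr(|\text{error}|>x)=\exp\{-(J(\alpha,\delta)+o(1))\log^2x\}.\tag{2}$$

Thus any amount of oversampling turns an algebraic tail into a log-normal one. For Cauchy noise and $\delta\le1/2$, for example, $J=1/(2\log\frac1{1-\delta})$. A filter based on (1) alone attains (2) whenever $\min(\alpha,1)\,\delta\le1/2$. Past this threshold the formula for $J$ changes, and a corrected myriad cost attains it.

Two earlier lines of work are close. In signal processing, Logan [3] and Donoho and Stark [4] showed that $L_1$ fitting removes sufficiently sparse impulses from a band-limited signal, and Wolf [5] treated the empty band as a parity check. Recent work studies exponential rates for the conditioning of Fourier submatrices [6] and for recovery from localized samples [7]. These results are deterministic. In statistics, Jurečková [8] and He et al. [9] compared estimators by their tails, and Mizera and Müller [10] showed that Cauchy-type M-estimators have maximal breakdown point at fixed designs. There the number of observations is fixed. In (2), the number of impulses responsible for an error grows with $x$, and their positions matter as much as their number. To our knowledge, neither the order $\log^2x$ nor the constant was known.

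Section 2 defines the filters and exponents. Section 3 sorts the impulses by order of magnitude, as is done for fading gains in [11], and converts probabilities into logarithmic energies. Section 4 solves the resulting extremal problem by superposing Green functions, a device we take from Buyarov and Rakhmanov [12]. Section 5 treats finite blocks, and Section 6 proves (2).

## 2. THE BAND-LIMITED MYRIAD

### 2.1. Signals and noise

We observe $y=s+z$. The $z_n$ are independent, with a common density $f$ of bounded variation such that

$$C_0^{-1}(1+|t|)^{-1-\alpha}\le f(t)\le C_0(1+|t|)^{-1-\alpha},\qquad \alpha>0.\tag{3}$$

This includes the symmetric $\alpha$-stable laws with $\alpha<2$ and all generalized-$t$ laws.

In the *sequence model*, $s$ belongs to the space $\mathcal B_\delta$ of bounded real sequences on $\mathbb Z$ with spectrum in $[-\pi\delta,\pi\delta]$, where $0<\delta<1$. A filter is any measurable estimate $T(y)$ of $s_0$; other times are handled by shifting. Its risk is

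$$\mathcal R(T,x)=\sup_{s}\Pr(|T(s+z)-s_0|>x).$$

In the *block model*, $n\in\mathbb Z_N$, and $s$ belongs to the space $\mathcal P$ of real trigonometric polynomials of period $N$ and degree at most $M$. We put $p=2M+1<N$, $r=N-p$, and $\delta=p/N$, and denote the risk by $\mathcal R_N$. In both models $\gamma=1-\delta$.

Until Section 6, constants $c,C$ and those in $O(\cdot)$ depend only on $\alpha$, $C_0$, and $k$, unless stated otherwise.

### 2.2. The myriad of a block

Let the columns of $P$ be an orthonormal basis of $\mathcal P$, and the rows of $H$ an orthonormal basis of $\mathcal P^\perp$. The letter $S$ denotes a set of $r$ indices and $B$ its complement. Put

$$\varphi_n=\frac{\pi n}N,\qquad \kappa_{nj}=|2\sin(\varphi_n-\varphi_j)|,\qquad U_n=\sum_{j\in B\setminus\{n\}}\log\kappa_{nj}.$$

For $n\ne j$ we have $4/N\le\kappa_{nj}\le2$. Complementary minors of an orthogonal matrix have equal modulus, so Vandermonde's formula gives

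$$D(S):=-\log|\det H_S|=-\log|\det P_B|=\frac p2\log N-\frac12\sum_{j\in B}U_j.\tag{4}$$

By the Cauchy–Binet formula, $\sum_Se^{-2D(S)}=1$. The Lagrange basis of $\mathcal P$ on the nodes $B$ is $\ell_j(n)=\prod_{i\in B\setminus\{j\}}\sin(\varphi_n-\varphi_i)/\sin(\varphi_j-\varphi_i)$, and

$$|\ell_j(n)|=e^{U_n-U_j}/\kappa_{nj},\qquad j\in B,\ n\in S.\tag{5}$$

**Definition 1** (band-limited myriad). For $k>0$ and $0\le\eta<1$, let $\Sigma(z)=\operatorname{diag}(k^2+z_n^2)$ and

$$\mathcal C_\eta(z)=\sum_n\log(k^2+z_n^2)+\eta\log\det\big(P^{\mathsf T}\Sigma(z)^{-1}P\big).$$

The band-limited myriad $\hat s$ is the lexicographically first global minimizer of $\mathcal C_\eta(y-s)$ over $s\in\mathcal P$. It is *plain* if $\eta=0$ and *corrected* if $\eta=1/(1+\alpha)$.

For $p=1$, the plain version is the sample myriad. The correction has the form familiar from restricted maximum likelihood [13].

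**Property 1** (no distortion). *The minimizer exists, and $\hat s=y$ whenever $y\in\mathcal P$.*

*Proof.* By Cauchy–Binet,

$$\mathcal C_\eta(z)=(1-\eta)\sum_n\log(k^2+z_n^2)+\eta\log\sum_Se^{-2D(S)}\prod_{n\in S}(k^2+z_n^2).\tag{6}$$

This is continuous, coercive, and strictly increasing in each $|z_n|$. ∎

### 2.3. The exponents

Set

$$\bar\alpha=\min(\alpha,1),\quad a=\min\Big(\alpha,\frac{1+\alpha}2\Big),\quad b=\alpha(2-\bar\alpha),\quad \sigma=(\bar\alpha-\tfrac12)_+.$$

Note that $b\ge a$. For $0\le\xi\le\delta$, let

$$\tau(\xi)=a\gamma+b\xi+\sigma(\sigma\xi-\gamma/2)_+.\tag{7}$$

**Definition 2** (error exponent and rate function). Define

$$J=\Big(2\int_0^\delta\frac{d\xi}{\tau(\xi)}\Big)^{-1},\qquad I(\lambda)=\max_{0\le\mu\le a\gamma}\,[\mu\lambda-Z(\mu)],\tag{8}$$

where

$$Z(\mu)=\int_0^\delta\!\!\int_0^\mu\operatorname{artanh}\frac{t}{\tau(\xi)}\,dt\,d\xi.$$

Let $J_0$ and $I_0$ be the same quantities with $\sigma$ replaced by $0$.

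In particular,

$$J_0=\frac{b}{2\log\big(1+b\delta/(a\gamma)\big)}.$$

The last term of (7) vanishes on $[0,\delta]$ exactly when $\bar\alpha\delta\le1/2$, and then $J=J_0$ and $I=I_0$. The function $I$ is nondecreasing and $a\gamma$-Lipschitz, with $I(0)=0$. Also $Z(\mu)\ge\mu^2/(4J)$, with difference $O(\mu^4)$. Hence

$$I(\lambda)=J\lambda^2+O(\lambda^4)\quad(\lambda\to0),\tag{9}$$

uniformly for $\delta$ in compact subsets of $(0,1)$. The same statements hold for $I_0$ and $J_0$.

**Example 1.** For Cauchy noise,

$$\frac1{2J}=\begin{cases}\log\dfrac1{1-\delta},&\delta\le\frac12,\\[2mm] \log2+\dfrac45\log\dfrac{3+2\delta}{8(1-\delta)},&\delta\ge\frac12.\end{cases}$$

## 3. THE GEOMETRY OF IMPULSES: FROM VOLUMES TO ENERGIES

### 3.1. Boxes of impulses

For a *profile* $h\in[0,\infty)^N$, write $|h|=\sum h_n$, $Q_h=\prod_n[-e^{h_n},e^{h_n}]$, and

$$V(h)=\max_S\Big[\sum_{n\in S}h_n-D(S)\Big].$$

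The function $V$ is nondecreasing, and $-O(N)\le V(h)\le|h|$. For two profiles we always write $g=\max(h,h')$, and set

$$X(h,h')=\alpha|h|+V(g)-V(h').$$

The following estimates are elementary versions of the Rogers–Shephard inequalities [14]. Each volume is taken in the natural dimension of its set.

**Property 2** (volumes). *Let*

$$Y=\{z\in Q_h:Hz\in HQ_{h'}\},\qquad \Omega=\{(z,d)\in Q_h\times\mathcal P:z-d\in Q_{h'}\}.$$

*Then*

$$\operatorname{vol}(\mathcal P\cap Q_h)\le C^Ne^{|h|-V(h)},\tag{10}$$

$$\operatorname{vol}Y\le C^Ne^{|h|+V(h')-V(g)},\tag{11}$$

$$\operatorname{vol}\Omega\ge C^{-N}e^{|h|+|h'|-V(g)}.\tag{12}$$

*Proof.* The zonotope $HQ_h$ has volume $2^r\sum_S|\det H_S|\prod_{n\in S}e^{h_n}=e^{V(h)+O(N)}$.

For each $w\in HQ_h$, the slice $\{z\in2Q_h:Hz=w\}$ contains a translate of $\mathcal P\cap Q_h$. Integrating over $w$ gives (10).

Each $w\in HQ_g$ equals $H(z^\circ+z^{\circ\circ})$ with $z^\circ\in Q_h$ and $z^{\circ\circ}\in Q_{h'}$. Then $z^\circ+Y\subset\{z\in2Q_h:Hz-w\in2HQ_{h'}\}$. Integrating over $w$ gives $\operatorname{vol}(HQ_g)\operatorname{vol}Y\le\operatorname{vol}(2Q_h)\operatorname{vol}(2HQ_{h'})$, which is (11).

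Finally, slice $\{(z,d)\in Q_h\times\mathbb R^N:z-d\in Q_{h'}\}$ according to the value of $Hd$. This value lies in $2HQ_g$, and every slice is contained in a translate of $2\Omega$. This gives (12). ∎

### 3.2. Determinants as logarithmic energies

We work on the circle $\mathbb R/\pi\mathbb Z$ and write $\langle\cdot\rangle$ for the mean. Define

$$K\chi(\varphi)=-\big\langle\chi\,\log|2\sin(\varphi-\cdot)|\big\rangle,\qquad E(\chi)=\langle\chi K\chi\rangle.$$

The operator $K$ kills constants and multiplies $e^{2ij\varphi}$ by $1/(2|j|)$, so $E$ is a nonnegative quadratic form.

A set of indices $R$ *follows* a function $\chi$ with values in $[0,1]$ if, for every arc $\Gamma$, the number of $n\in R$ with $\varphi_n\in\Gamma$ is $N\langle\chi1_\Gamma\rangle+O(1)$. The constants will always be absolute. Integration by parts then gives

$$\sum_{n\in R}\psi(\varphi_n)=N\langle\chi\psi\rangle+O(\sup|\psi|+\operatorname{Var}\psi),\tag{13}$$

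where $\operatorname{Var}$ is total variation. The *cell* of $n$ is the arc of length $\pi/N$ centered at $\varphi_n$. We identify sequences with functions that are constant on cells. Every set follows its own indicator.

**Property 3** (rounding). *Suppose that $R$ follows $\chi_0$, $|R|\le r$, $\chi_0\le\chi\le1$, and $\langle\chi\rangle=\gamma$. Then some $S\supset R$ with $|S|=r$ follows $\chi$.*

*Proof.* Scan $n=0,\dots,N-1$. Accept $n$ if $n\in R$, or if the number already accepted is less than $(N/\pi)\int_0^{\varphi_n}\chi$. The deficit never exceeds $1$, since $\chi\le1$. The surplus is bounded, because after the most recent deficit only points of $R$ are accepted, and $\chi_0\le\chi$. Finally, add or remove $O(1)$ points outside $R$. ∎

**Property 4** (energy). *If $S$ follows $\chi$, then for every $n$ and every $\varphi$ in its cell,*

$$U_n=NK\chi(\varphi)+O(\log N),\qquad D(S)=\tfrac12N^2E(\chi)+O(N\log N).\tag{14}$$

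*Proof.* Let $\psi=\log\max\{|2\sin(\varphi_n-\cdot)|,1/N\}$. Its supremum norm and variation are $O(\log N)$, and its $L_1$ distance from $\log|2\sin(\varphi-\cdot)|$ is $O(N^{-1}\log N)$. Since $B$ follows $1-\chi$ and $K1=0$, (13) gives the first claim.

Now (4) gives $D(S)=\frac12N^2\langle\chi K1_S\rangle+O(N\log N)$. The first claim applies to both $\chi$ and $1_S$, so $K1_S=K\chi+O(N^{-1}\log N)$. ∎

## 4. THE EXTREMAL PROBLEM: WHAT IS THE CHEAPEST LARGE ERROR?

### 4.1. Green functions of arcs

Call $u$ *regular* if $u=\langle u\rangle+K\psi$ for a bounded $\psi$ of mean zero, and write $\Lambda u=\psi$. Regular functions are continuous. We use the Dirichlet form

$$\mathcal E(v)=\sum_j2|j|\,|\hat v_j|^2=\frac1{2\pi^2}\int_0^\pi\!\!\int_0^\pi\frac{(v(\varphi)-v(\varphi'))^2}{\sin^2(\varphi-\varphi')}\,d\varphi\,d\varphi'.$$

For regular $u$, its bilinear version is $\mathcal E(u,v)=\langle v\Lambda u\rangle$. The integral expression shows that $\mathcal E(v_+)\le\mathcal E(v)$. The series shows that $\langle v\zeta\rangle\le\frac12\mathcal E(v)+\frac12E(\zeta)$ when $\langle\zeta\rangle=0$.

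Fix $\mu>0$. For $t>\mu$, let $\beta=\arcsin(\mu/t)$, and define on $|\varphi|\le\pi/2$

$$G_t(\varphi)=1_{\{|\varphi|\le\beta\}}\operatorname{arcosh}\frac{\cos\varphi}{\cos\beta},\qquad \omega_t(\varphi)=\frac{1_{\{|\varphi|>\beta\}}|\sin\varphi|}{\sqrt{\sin^2\varphi-\sin^2\beta}}.$$

Also put $A(t)=-\log\cos\beta$ and, for $t\ge\mu$,

$$q_t(\varphi)=t-\sqrt{(t^2-\mu^2/\sin^2\varphi)_+}.$$

Then $G_t(0)=\operatorname{artanh}(\mu/t)$ and $0\le q_t\le t$.

**Property 5** (arc identities). *We have $\langle G_t\rangle=A(t)$ and*

$$\langle G_t(1-\omega_{t'})\rangle=A(\max(t,t')).\tag{15}$$

*For $\mu\le t_1\le t_2$, the function $\int_{t_1}^{t_2}G_t\,dt$ is regular, and*

$$\Lambda\int_{t_1}^{t_2}G_t\,dt=\int_{t_1}^{t_2}(1-\omega_t)\,dt=q_{t_2}-q_{t_1}.\tag{16}$$

*Every regular $u$ satisfies*

$$\mu u(0)=\langle uq_{t_1}\rangle+\int_{t_1}^\infty\langle G_t\Lambda u\rangle\,dt.\tag{17}$$

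*Proof.* On $\beta<\varphi'<\pi-\beta$, the substitution $w=\cos\varphi'$ turns $\omega_t\,d\varphi'/\pi$ into the arcsine law on $[-\cos\beta,\cos\beta]$. By symmetry, $-K\omega_t(\varphi)$ is the mean of $\log|2(w-\cos\varphi)|$ under this law. The classical formula for the arcsine potential [15] evaluates this mean as $\log\cos\beta+G_t(\varphi)$. Thus $\langle\omega_t\rangle=1$ and $G_t=A(t)+K(1-\omega_t)$.

It follows that the left side of (15) is symmetric in $t,t'$. When $t\ge t'$, the product $G_t\omega_{t'}$ vanishes, which proves (15). Direct integration in $t$ gives (16).

Since $q_\mu\equiv\mu$, (16) shows that $\langle q_t\rangle=\mu$. Moreover $q_t\le\mu^2/(t\sin^2\varphi)$, so $\langle uq_t\rangle\to\mu u(0)$ as $t\to\infty$. Pair (16) with $u$ and let $t_2\to\infty$ to obtain (17). ∎

### 4.2. The solution

Call $(u,\theta)$ *admissible* if $u\ge0$ is regular, $\nu:=\gamma+\Lambda u\le1$, and $\theta$ is bounded with mean $\gamma$. In the application, $Nu$ is the logarithmic envelope of the error, while $\nu$ and $\theta$ describe the sets that attain the maxima in $V$. Define

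$$\Xi_0=(a+1-\bar\alpha)\nu-(1-\bar\alpha)\theta,\qquad \Xi=\Xi_0+\bar\alpha(\nu/2-\theta)_+,$$

$$F(u,\theta)=\langle u\,\Xi\rangle-\tfrac12E(\nu)+\tfrac12E(\theta).$$

Let $F_0$ be the same expression with $\Xi_0$ in place of $\Xi$.

**Proposition 1.**

(i) *Every admissible pair satisfies $F\ge I(u(0))$ and $F_0\ge I_0(u(0))$.*

(ii) *For every $\lambda>0$ there is an admissible pair with*

$$u(0)=\lambda,\qquad \nu\ge0,\qquad \nu/2\le\theta\le1,\qquad F_0=F=I(\lambda).$$

*Here $u$ is even and nonincreasing in $|\varphi|$. As $\lambda\to0$, with $\delta$ in a compact subset of $(0,1)$, it vanishes outside $|\varphi|\le O(\lambda)$.*

*Proof.* Put $\zeta=\theta-\gamma-(1-\bar\alpha)\Lambda u$. Expanding the quadratic forms and using $b=2(a+1-\bar\alpha)-1-(1-\bar\alpha)^2$, we get

$$F_0=a\gamma\langle u\rangle+\tfrac b2\mathcal E(u)+\tfrac12E(\zeta).\tag{18}$$

Fix $0<\mu\le a\gamma$. Let $\xi_0=\min\{\delta,\gamma/(2\sigma)\}$, with $\xi_0=\delta$ if $\sigma=0$, and set

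$$u_\mu=\int_0^\delta G_{\tau(\xi)}\,d\xi,\qquad v_\mu=\sigma\int_{\xi_0}^\delta G_{\tau(\xi)}\,d\xi.$$

Writing $A_\xi=A(\tau(\xi))$, Property 5 gives

$$\begin{aligned}\langle u_\mu\rangle&=\int_0^\delta A_\xi\,d\xi,&\tfrac12\mathcal E(u_\mu)&=\int_0^\delta\xi A_\xi\,d\xi,\\ \langle v_\mu\rangle&=\sigma\int_{\xi_0}^\delta A_\xi\,d\xi,&\tfrac12\mathcal E(v_\mu)&=\sigma^2\int_{\xi_0}^\delta(\xi-\xi_0)A_\xi\,d\xi.\end{aligned}\tag{19}$$

Both $\int_0^\mu\operatorname{artanh}(t/\tau)\,dt$ and $\int_\tau^\infty A(t)\,dt$ equal $\mu\operatorname{artanh}(\mu/\tau)-\tau A(\tau)$. Hence

$$Z(\mu)=\int_0^\delta\!\!\int_{\tau(\xi)}^\infty A(t)\,dt\,d\xi=\mu u_\mu(0)-\int_0^\delta\tau(\xi)A_\xi\,d\xi.\tag{20}$$

(i) We first show that

$$F\ge a\gamma\langle u\rangle+\tfrac b2\mathcal E(u)+\sigma\mathcal E(u,v_\mu)-\tfrac12\mathcal E(v_\mu)-\tfrac\gamma2\langle v_\mu\rangle.\tag{21}$$

If $\sigma=0$, this follows from (18). Otherwise $\nu/2-\theta=\sigma\Lambda u-\gamma/2-\zeta$. The function $v=\min(v_\mu,\sigma u)$ satisfies $0\le v\le\bar\alpha u$, so

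$$\begin{aligned}\tfrac12E(\zeta)+\bar\alpha\langle u(\nu/2-\theta)_+\rangle&\ge\tfrac12E(\zeta)-\langle v\zeta\rangle+\sigma\mathcal E(u,v)-\tfrac\gamma2\langle v\rangle\\&\ge\tfrac{\sigma^2}2\mathcal E(u)-\tfrac12\mathcal E(\sigma u-v)-\tfrac\gamma2\langle v\rangle.\end{aligned}$$

Since $\sigma u-v=(\sigma u-v_\mu)_+$ and $v\le v_\mu$, replacing $v$ by $v_\mu$ cannot increase the last line. This proves (21).

The slope of $\tau$ is $b$ before $\xi_0$ and $b+\sigma^2$ after it. Therefore $\int_{\tau(0)}^{\tau(\delta)}G_t\,dt=bu_\mu+\sigma v_\mu$. Apply (17) with $t_1=a\gamma$, using $u\ge0$ and $\Lambda u\le\delta$:

$$\mu u(0)\le a\gamma\langle u\rangle+b\,\mathcal E(u,u_\mu)+\sigma\mathcal E(u,v_\mu)+\delta\int_{\tau(\delta)}^\infty A(t)\,dt.$$

Subtract (21) and use $\mathcal E(u-u_\mu)\ge0$. By (19),

$$\begin{aligned}\mu u(0)-F&\le\tfrac b2\mathcal E(u_\mu)+\tfrac12\mathcal E(v_\mu)+\tfrac\gamma2\langle v_\mu\rangle+\delta\int_{\tau(\delta)}^\infty A(t)\,dt\\&=\int_0^\delta\xi\tau'(\xi)A_\xi\,d\xi+\delta\int_{\tau(\delta)}^\infty A(t)\,dt=Z(\mu).\end{aligned}$$

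The last step is integration by parts in (20). Taking the supremum over $\mu$ proves the bound for $F$. The bound for $F_0$ follows in the same way from (18), with $\sigma$ replaced by $0$.

(ii) The value $u_\mu(0)=Z'(\mu)$ increases continuously from $0$ to a finite limit at $\mu=a\gamma$. If possible, choose $\mu$ with $u_\mu(0)=\lambda$; otherwise take $\mu=a\gamma$. Put $m=\lambda-u_\mu(0)\ge0$, so that $a\gamma m=\mu m$, and let

$$u=m+u_\mu,\qquad \theta=\gamma+(1-\bar\alpha)\Lambda u+\Lambda v_\mu.$$

Since $\omega_t\ge0$, we have $\Lambda u\le\delta$ and $\Lambda v_\mu\le\sigma\delta$. Hence $\nu\le1$ and $\theta\le1$. By (16),

$$\Lambda u=\frac{q_{\tau(\xi_0)}-q_{a\gamma}}b+\frac{q_{\tau(\delta)}-q_{\tau(\xi_0)}}{b+\sigma^2}\ge-\frac{a\gamma}b\ge-\gamma,$$

so $\nu\ge0$. If $\sigma=0$, then $\theta-\nu/2=\gamma/2+(\frac12-\bar\alpha)\Lambda u\ge0$. If $\sigma>0$, then

$$\theta-\frac\nu2=\frac\gamma2-\sigma\int_0^{\xi_0}(1-\omega_{\tau(\xi)})\,d\xi\ge0.$$

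Thus $F=F_0$. Here $E(\zeta)=\mathcal E(v_\mu)$, so (18)–(20) give

$$F=\mu m+\int_0^\delta\tau(\xi)A_\xi\,d\xi=\mu\lambda-Z(\mu)\le I(\lambda).$$

Part (i) gives equality. Finally, $u_\mu(0)\ge\mu\delta/\tau(\delta)$. For small $\lambda$ this implies $m=0$ and $\mu=O(\lambda)$, and $u_\mu$ vanishes where $|\sin\varphi|>\mu/(a\gamma)$. ∎

## 5. OPTIMALITY OF THE MYRIAD ON A FINITE BLOCK

Throughout this section, $x\ge1$, $L=\log x$, and $\Delta=N\log N+L$.

### 5.1. The error of the myriad

**Theorem 1.** *Suppose that the $z_n$ are independent, with densities satisfying the upper bound in (3). For every $s\in\mathcal P$, the corrected myriad satisfies*

$$\Pr\big(\max_n|\hat s_n-s_n|>x\big)\le\exp\{-N^2I(L/N)+C\Delta\}.$$

*The plain myriad satisfies the same bound with $I_0$ in place of $I$.*

*Proof.* Let $d=\hat s-s$ and $z'=z-d$. Define the integer profiles

$$h_n=\lceil\log(1+|z_n|)\rceil,\qquad h'_n=\lceil\log(1+|z'_n|)\rceil.$$

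Where $z$ has profile $h$, its density is at most $C^Ne^{-(1+\alpha)|h|}$. Since $Hz=Hz'$, (11) shows that a given pair of profiles has probability at most

$$C^Ne^{-X(h,h')}.\tag{22}$$

By (6), $\frac12\mathcal C_\eta(z)=(1-\eta)|h|+\eta V(h)+O(N)$. The inequality $\mathcal C_\eta(z')\le\mathcal C_\eta(z)$ therefore implies

$$(1-\eta)|h'|+\eta V(h')\le(1-\eta)|h|+\eta V(h)+O(N).\tag{23}$$

We bound $X$ from below for any pair that can occur with $\max|d_n|>x$. After a cyclic shift, assume $|d_0|>x$. Let $S,S_1,S_2$ attain the maxima in $V(g),V(h),V(h')$, and put $\nu=1_S$.

*An envelope for the error.* Exchanging $n\in S$ with $j\in B$ multiplies $|\det P_B|$ by $|\ell_j(n)|$. The maximality of $S$ and (5) give

$$g_j-U_j\le g_n-U_n+\log2.$$

Let $c_*=\max_{j\in B}(g_j-U_j)$. Then $c_*+U\ge g$ on $B$, and $c_*+U\le g+\log2$ on $S$. By Lagrange interpolation, every element of $\mathcal P\cap2Q_g$ has modulus at most $N^2e^{c_*+U_n}$ at every $n$.

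Apply this to $d$ and to the constant signal $1$. By (14), for a large enough constant $C$ the function $u=K\nu+(c_*+C\log N)/N$ satisfies $u\ge0$, $u(0)\ge L/N$, and

$$Nu\ge g\ \text{ on the cells of }B,\qquad Nu\le g+O(\log N)\ \text{ on the cells of }S.\tag{24}$$

*The corrected myriad.* Here (23) says that $X(h,h')\ge X(h',h)-O(N)$. Averaging the two exponents gives

$$X(h,h')\ge\sum_nt_n-D(S)+\tfrac12D(S_1)+\tfrac12D(S_2)-O(N),$$

where

$$t_n=\nu_ng_n+\tfrac12h_n(\alpha-1_{S_1}(n))+\tfrac12h'_n(\alpha-1_{S_2}(n)).$$

Set $\theta=(1_{S_1}+1_{S_2})/2$. There are three cases.

- If $\theta_n=0$, then $t_n\ge(\nu_n+\alpha/2)g_n$.
- If $\theta_n\ge1/2$ and $\alpha\le1$, then $t_n\ge(\nu_n-(1-\alpha)\theta_n)g_n$.
- If $\theta_n\ge1/2$ and $\alpha>1$, then $t_n\ge(\nu_n+(\alpha-1)/2)g_n$.

In every case $t_n\ge\Xi_ng_n$. The coefficient $\Xi_n$ is bounded, nonnegative on $S$, and nonpositive on $B$. Hence (24) gives $\sum t_n\ge N^2\langle u\Xi\rangle-O(N\log N)$. By (14), the convexity of $E$, and Proposition 1,

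$$X(h,h')\ge N^2F(u,\theta)-O(N\log N)\ge N^2I(L/N)-O(N\log N).\tag{25}$$

*The plain myriad.* Now (23) says that $|h'|\le|h|+O(N)$. Take $\theta=1_{S_2}$. If $\alpha\le1$, use $\alpha|h|\ge\alpha|h'|-O(N)$ and $h'_n(\alpha-\theta_n)\ge-(1-\alpha)\theta_ng_n$. If $\alpha>1$, use

$$\alpha|h|-|h'|\ge\tfrac{\alpha-1}2(|h|+|h'|)-O(N)\ge\tfrac{\alpha-1}2|g|-O(N).$$

Both cases give $X(h,h')\ge\sum_n(\Xi_0)_ng_n-D(S)+D(S_2)-O(N)$. The coefficient $\Xi_0$ obeys the same sign conditions as $\Xi$, so (25) holds with $F_0$ and $I_0$.

*Summation over profiles.* We have $X\ge\alpha|h|$, and (23) gives $|h'|\le C(|h|+N)$. The sum of $e^{-X/N}$ over the possible pairs is therefore at most

$$C(1-e^{-c/N})^{-2N}=e^{O(N\log N)}.$$

In (22), apply (25) to the remaining factor $e^{-(1-1/N)X}$. Since $NI(L/N)$ and $NI_0(L/N)$ are at most $aL$, the theorem follows. ∎

### 5.2. No filter does better

We use an averaged form of the two-point argument. In either model, call a finite measure $\Pi$ on pairs $(z,d)$ *$x$-confusing* if the following conditions hold:

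- $d$ lies in a bounded subset of a finite-dimensional space of signals, and $d_0>2x$;
- the images of $\Pi$ under $(z,d)\mapsto z$ and $(z,d)\mapsto z-d$ are both bounded above by the noise law.

**Property 6.** *If $\Pi$ is $x$-confusing, every filter has risk at least half the mass of $\Pi$ at threshold $x$.*

*Proof.* The signal and noise pairs $(s,z)$ and $(s+d,z-d)$ give the same observation, so the error exceeds $x$ for at least one of them. Integrate this statement against $\Pi$, and average $s$ over a ball in the finite-dimensional space. Each $s+d$ lies in a concentric ball whose radius is larger by a fixed amount. The ratio of the two volumes tends to $1$ as the radius grows. ∎

**Theorem 2.** *Under (3), every filter satisfies*

$$\mathcal R_N(T,x)\ge\exp\{-N^2I(L/N)-C\Delta\}.$$

*Proof.* Let $\lambda=(L+C_1\log N)/N$, with $C_1$ chosen below, and take $(u,\theta)$ from Proposition 1(ii). By Property 3, some $S$ follows $\nu$. Choose $j\notin S$, with $j=0$ if $0\notin S$.

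Assign the points of $S\cup\{j\}$ alternately to $R_1$ and $R_2$. Each of these sets follows $\nu/2$ and has at most $r$ points. Since $\nu/2\le\theta\le1$, there are sets $S_i\supset R_i$ of size $r$ that follow $\theta$. If $\alpha\le1$, replace $R_i$ by $S_i$. Define

$$h_n=Nu(\varphi_n)1_{R_1}(n),\qquad h'_n=Nu(\varphi_n)1_{R_2}(n).$$

*The exponents.* The supremum and variation of $Nu$ are $O(\Delta)$. By (13), $|h|$ and $|h'|$ both equal, up to $O(\Delta)$, the quantity $N^2\langle u\theta\rangle$ if $\alpha\le1$, and $N^2\langle u\nu\rangle/2$ if $\alpha>1$. Testing $V$ on $S_1$ gives

$$V(h)\ge|h|-\tfrac12N^2E(\theta)-O(\Delta),$$

and likewise for $h'$. If $\nu'$ is the indicator of any set of size $r$, then

$$\langle u\nu'\rangle-\tfrac12E(\nu')=\langle u\nu\rangle-\tfrac12E(\nu)-\tfrac12E(\nu'-\nu).$$

Since $g_n\le Nu(\varphi_n)$, (13) and (14) imply $V(g)\le N^2[\langle u\nu\rangle-\frac12E(\nu)]+O(\Delta)$. Combining these bounds,

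$$\bar X:=\max\{X(h,h'),X(h',h)\}\le N^2F_0+O(\Delta)=N^2I(L/N)+O(\Delta).\tag{26}$$

*A large signal in the box.* By (5) and (14),

$$\log|\ell_j(n)|=Nu(\varphi_n)-Nu(\varphi_j)+O(\log N)\quad\text{on }S\cup\{j\},$$

with an absolute implied constant, and $\ell_j$ vanishes elsewhere. On $S\cup\{j\}$ we have $g_n=Nu(\varphi_n)$, and this set contains $0$. For large $C_1$, a multiple $d^\circ$ of $\ell_j$ therefore lies in $Q_g$ and has $d^\circ_0>4x$.

Put $z^\circ_n=d^\circ_n$ if $h_n\ge h'_n$, and $z^\circ_n=0$ otherwise. Then $(z^\circ,d^\circ)\in\Omega$. The body $\Omega$ is symmetric and convex, so $\Omega'=\Omega\cap\{d_0>2x\}$ contains at least half of $\frac12(z^\circ,d^\circ)+\frac12\Omega$. Thus $\operatorname{vol}\Omega'\ge C^{-N}\operatorname{vol}\Omega$.

*The confusing measure.* Let $\Pi$ be Lebesgue measure on $\Omega'$ multiplied by

$$C_2^{-N}\exp\{-|h|-|h'|+V(g)-\bar X\}.$$

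For fixed $z$, the permitted $d$ lie in a translate of $\mathcal P\cap2Q_{h'}$. By (10), the $z$-marginal has density at most $(C/C_2)^Ne^{-(1+\alpha)|h|}$ on $Q_h$ and vanishes elsewhere. For large $C_2$, this is below the noise density by (3). The same argument applies to $z-d$.

Hence $\Pi$ is $x$-confusing, and (12) bounds its mass below by $C^{-N}e^{-\bar X}$. Property 6 and (26) finish the proof. ∎

**Remark 1.** Theorems 1 and 2 identify the optimal risk as $\exp\{-N^2I(L/N)+O(\Delta)\}$. For fixed $\delta$, this is log-normal in the range $\sqrt{N\log N}\ll L\ll N$. For fixed $N$ and $x\to\infty$, the tail index is $ar+O(1)$, which grows in proportion to the block length.

### 5.3. Comparison with convex costs

Least squares, $L_1$, and Huber fits behave differently. The mechanism below is the known one that limits $L_1$ recovery and breakdown [4, 9]; we record its consequence for comparison.

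**Proposition 2.** *Assume (3). Let $\rho$ be even and convex with a unique minimum at $0$, and let $\tilde s$ minimize $\sum_n\rho(y_n-s_n)$ over $\mathcal P$. With $m=2\lceil2/\delta\rceil+1$,*

$$\Pr\big(\max_n|\tilde s_n-s_n|>x\big)\ge\tfrac12(cx^{-\alpha})^m\qquad\text{for }x\ge CN^{1/\alpha}.$$

*Proof.* Index the block by $-N/2<n\le N/2$. The Fejér kernel

$$w_n=\frac{\sin^2((M+1)\varphi_n)}{N(M+1)\sin^2\varphi_n}$$

belongs to $\mathcal P$, has sum $1$, and satisfies $0\le w_n<1/(2\delta n^2)$ for $n\neq0$. More than half of its mass thus lies in $W=\{|n|\le\lceil2/\delta\rceil\}$.

With at least the stated probability, $z_n>3x$ on $W$ and $|z_n|\le x$ elsewhere. Suppose that on this event all errors are at most $x$. The residuals then exceed $2x$ on $W$ and have modulus at most $2x$ elsewhere. Optimality supplies subgradients $\psi_n$ of $\rho$ at the residuals with $\sum w_n\psi_n=0$. But $\psi_n\ge\rho'_+(2x)>0$ on $W$, and $|\psi_n|\le\rho'_+(2x)$ elsewhere, a contradiction. ∎

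## 6. OPTIMALITY ON THE WHOLE TIME AXIS

We now fix $\delta\in(0,1)$. Constants may also depend on $\delta$ and $f$.

### 6.1. Folding and the multiscale myriad

We pass from sequences to blocks by the periodization that defines Levitan's polynomials [16]. Take a smooth probability density $\chi$ supported in $[-1,1]$, and let

$$w(t)=\frac{\sin\pi t}{\pi t}\int\cos(\vartheta t)\chi(\vartheta)\,d\vartheta.$$

This is a Schwartz function with spectrum in $(-2\pi,2\pi)$. It equals $1$ at zero, vanishes at the other integers, and exceeds $1/2$ on $[-\frac12,\frac12]$. Define

$$y^{(N)}_n=\sum_{j\in\mathbb Z}w(j+n/N)\,y_{n+jN},\qquad -N/2<n\le N/2.$$

**Property 7** (folding). *For $s\in\mathcal B_\delta$, the block $s^{(N)}$ is a trigonometric polynomial of degree at most $\lfloor\delta N/2\rfloor+1$, and $s^{(N)}_0=s_0$. The coordinates of $z^{(N)}$ are independent, with densities at most $C(1+|t|)^{-1-\alpha}$, uniformly in $N$.*

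*Proof.* The sequence $w(n/N)s_n$ is summable, and its spectrum lies within $\pi\delta+2\pi/N$ of zero. Its Fourier transform at $2\pi l/N$ is the $l$th discrete Fourier coefficient of $s^{(N)}$. This gives the degree bound. The values of $w$ at the integers give $s_0^{(N)}=s_0$.

Different coordinates of $z^{(N)}$ use disjoint sets of noise samples. After relabeling, each is a series $\sum c_jz_j$ with $c_0\ge1/2$ and uniformly rapidly decreasing coefficients. It converges almost surely, and the term $c_0z_0$ makes its density bounded.

Take weights $\varepsilon_j\propto(1+|j|)^{-2}$ with sum $1$. If the series has modulus at least $t\ge1$, then $|c_jz_j|\ge\varepsilon_jt$ for some $j$. For each $j$, condition on the other variables and apply (3). This bounds the density on $\{|\cdot|\ge t\}$ by

$$C_0t^{-1-\alpha}\sum_j|c_j|^\alpha\varepsilon_j^{-1-\alpha}\le Ct^{-1-\alpha}.\qquad∎$$

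The block length is selected by a rule of Lepski's type [17].

**Definition 3** (multiscale myriad). Fix an integer $N_0>3/\gamma$. For $N\ge N_0$, let $T_N$ be the value at $0$ of the band-limited myriad of $y^{(N)}$ with $M=\lfloor\delta N/2\rfloor+1$. Let $x_N=\exp(N^{2/3})$. The multiscale myriad outputs $T_N$ for the least $N$ such that

$$|T_N-T_{N'}|\le2x_{N'}\quad\text{for all }N'>N.\tag{27}$$

It outputs $0$ if there is no such $N$ or if a folding series diverges.

By Properties 1 and 7, every noise-free signal in $\mathcal B_\delta$ passes through this filter unchanged.

### 6.2. The exact error exponent

**Theorem 3.** *Let $0<\delta<1$, and let the noise be i.i.d. with a density of bounded variation satisfying (3). Then*

$$\lim_{x\to\infty}\frac{-\log\inf_T\mathcal R(T,x)}{\log^2x}=J.$$

*For every $k>0$, the corrected multiscale myriad attains this exponent. The plain multiscale myriad, which uses no knowledge of the noise law, satisfies*

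$$\mathcal R(T,x)\le\exp\{-(J_0-o(1))\log^2x\}.$$

*It therefore attains the optimal exponent whenever $\min(\alpha,1)\,\delta\le1/2$.*

*Proof.* *Upper bound.* The relative bandwidth of the folded blocks tends to $\delta$. Theorem 1, Property 7, and (9) give, uniformly in $s$,

$$\Pr(|T_N-s_0|>x_N)\le\exp\{-(J-o(1))N^{4/3}\}\tag{28}$$

for the corrected myriad.

Suppose that $|T_{N'}-s_0|\le x_{N'}$ for all $N'\ge N$. Then $N$ satisfies (27), so the selected index is at most $N$. The output is then within $2x_N$ of $T_N$, and hence within $3x_N$ of $s_0$. Choose $N$ with $3x_N\le x<3x_{N+1}$ and sum (28) over $N'\ge N$. Since $N^{4/3}\sim\log^2x$, the bound follows. The plain case is identical, with $J_0$ in place of $J$.

*Lower bound.* We localize the confusing measure of Theorem 2. Let $L=\log x$, $N=\lceil L^{3/2}\rceil$, and $\varepsilon=N^{-1/10}$. Let $p$ be the largest odd integer with $p/N\le\delta-\varepsilon$. The proof of Theorem 2 and (9) provide an $(x+1)$-confusing measure $\Pi$ on this block, with mass at least $\exp\{-(J+o(1))L^2\}$.

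Extend each of its signals $d$ periodically. Since $d\in2Q_g$, we have $|d_n|\le xN^{C}$ everywhere. By the support statement in Proposition 1(ii), $|d_n|\le2$ when the distance from $n$ to $N\mathbb Z$ exceeds $CL$.

By Ingham's theorem [18], there is a real function $\psi$ with integral $1$, spectrum in $[-\pi,\pi]$, and $|\psi(t)|\le C\exp(-|t|^{9/10})$. Put

$$\tilde d_n=d_n\int_{\varepsilon(n-3N/4)}^{\varepsilon(n+3N/4)}\psi(t)\,dt.$$

The taper has spectrum in $[-\pi\varepsilon,\pi\varepsilon]$. Thus $\tilde d$ ranges over a bounded subset of a finite-dimensional subspace of $\mathcal B_\delta$.

The taper is bounded. It differs from $1$ by at most $C\exp(-cN^{0.81})$ on $W=\{-N/2<n\le N/2\}$, and its modulus is at most $C\exp(-c(\varepsilon|n|)^{9/10})$ for $|n|\ge7N/8$. Since $L\le N^{2/3}$, for large $x$ we get

$$\max_{n\in W}|\tilde d_n-d_n|\le1,\qquad \sup_{n\notin W}|\tilde d_n|\le C,\qquad \sum_{n\notin W}|\tilde d_n|\le CN.\tag{29}$$

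In particular, $\tilde d_0>2x$. It remains to construct the noise sequence $\tilde z$.

On $W$, obtain $\tilde z$ by adding to $z$ an independent vector uniform on $[-1,1]^N$. Given $(z,d)$, both $\tilde z$ and $\tilde z-\tilde d$ have density at most $2^{-N}$. They lie within coordinatewise distance $2$ of $z$ and $z-d$, respectively. By (3), $f(t)\le Cf(t')$ whenever $|t-t'|\le2$. Both marginals on $W$ are therefore at most $C^N$ times the noise law. Divide the measure by this factor.

Outside $W$, given $d$, give $\tilde z$ the product of the subprobability densities $\min\{f(t),f(t-\tilde d_n)\}$. Both this product and its translate by $-\tilde d$ are bounded above by the noise law. Because $f$ is positive and of bounded variation, the $n$th factor has mass at least $e^{-C|\tilde d_n|}$. By (29), the product has mass at least $e^{-CN}$.

The resulting measure on $(\tilde z,\tilde d)$ is $x$-confusing in the sequence model. Its mass is at least $e^{-CN}$ times that of $\Pi$, and $N=o(L^2)$. Property 6 completes the proof. ∎

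### 6.3. Myriadization without distortion

**Corollary 1.** *Under the assumptions of Theorem 3, let $\hat s$ be the output of the plain multiscale myriad, and let $(c_j)$ be the coefficients, of any signs, of a linear FIR filter. Then $c*\hat s=c*s$ in the absence of noise. In its presence,*

$$\sup_{s\in\mathcal B_\delta}\Pr\big(|(c*\hat s)_n-(c*s)_n|>x\big)\le\exp\{-(J_0-o(1))\log^2x\}.$$

*In particular, all moments of the error are bounded uniformly in $s$, for every $\alpha>0$.*

*Proof.* The first claim follows from Properties 1 and 7. An output error larger than $x$ forces one of finitely many errors in $\hat s$ to exceed $x/\sum|c_j|$. Apply Theorem 3. ∎

**Remark 2.** The optimal tail can be combined with any preferred behavior at ordinary error levels. Let $T^\circ$ be a filter with $\mathcal R(T^\circ,x)\to0$, and insert it in Definition 3 as $T_{N_0-1}$. The upper bound in Theorem 3 is unchanged. The output equals $T^\circ$ unless $|T^\circ-s_0|>x_{N_0}$ or one of the events in (28) occurs. The probability of this exception tends to zero as $N_0\to\infty$.

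## 7. CONCLUSIONS

For oversampled signals of unrestricted amplitude in i.i.d. power-law noise as in (3), the best possible error tail is log-normal, with the exponent (8). At oversampling ratios of two or more, the myriad cost attains this exponent without knowledge of the tail index and for every value of $k$. At lower ratios, a determinant correction depending on the tail index suffices.

Several questions remain. The filters are noncausal and use global minima of nonconvex costs, and we give no fast algorithm. The exponent does not indicate which $k$ minimizes the variance. We also do not know whether $J$ can be attained without knowledge of $\alpha$ when $\min(\alpha,1)\,\delta>1/2$.
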